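\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EXP{{\bf E}}
\def\PROB{{\bf P}}
\def\eps{\varepsilon}
\def\proof{\medskip\par\noindent{\bf Proof.}\ \ }
\newcommand{\step}[1]{\medskip\par\noindent{\bf Step #1.}\ }

\begin{document}

\title{Heavy traffic limits for ergodic arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed stationary and ergodic arrival sequence is served at a constant
rate, which decreases to the arrival rate. We ask which limit laws the
queue length can have after division by a monotone normalization tending
to infinity. Under any slowly varying normalization every law on
$[0,\infty)$ occurs, even for binary arrivals. Under any other
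normalization the limit has a density on $(0,\infty)$. If the
normalization is a negative power of the spare capacity, this density is
locally square integrable, and the exponent $2$ cannot be improved.
\end{abstract}

\section{Introduction}

By the theorem of Loynes (1962), a queue with ergodic arrivals is stable
whenever the service rate exceeds the arrival rate. Under weak dependence
its stationary law is close to exponential in two regimes: far in the
tail, and in heavy traffic. Gy\"orfi and Morvai (2007) used the dyadic
odometer to show that the first approximation can fail for binary ergodic
arrivals. Here we ask what remains of the second when only ergodicity is
assumed.

The answer depends on how fast the queue grows. In Section 2 we show that
all limit laws are possible under a given normalization if and only if it
is slowly varying. In Section 3 we show that a power normalization forces
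a square integrability bound on the limit density, with a constant that
does not depend on the arrivals. A binary example shows that no higher
power of the density need be locally integrable.

\section{Limit laws}

\subsection{General setting}

Let $\{Y_i\}$ be stationary, ergodic and integrable, with mean $\rho$. For
$\eps>0$ serve it at rate $\rho+\eps$, so that
\[
Q_{t+1}(\eps)=(Q_t(\eps)-\rho-\eps+Y_{t+1})^+ .
\]
We always take the stationary solution. Its value at time $0$ is
\[
Q(\eps)=\sup_{n\ge0}(S_n-n\eps),\qquad
S_n=\sum_{i=0}^{n-1}(Y_{-i}-\rho).
\]

\begin{definition}
A normalization is a nonincreasing function $a:(0,1]\to(0,\infty)$ with
$a(\eps)\to\infty$ as $\eps\downarrow0$. It is slowly varying if
$a(\eps/2)/a(\eps)\to1$. A probability law $\nu$ on $[0,\infty)$ is the
heavy traffic limit of $\{Y_i\}$ under $a$ if $Q(\eps)/a(\eps)$ converges
to $\nu$ in distribution as $\eps\downarrow0$.
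\end{definition}

For independent arrivals of finite positive variance the limit is
exponential, with $a(\eps)=1/\eps$ (Kingman (1961), Prokhorov (1963)).
Heavy tails lead to Mittag-Leffler laws (Boxma, Cohen (1999)). For
dependent arrivals, a functional limit theorem and a tightness condition
identify the limit as the supremum of a process with negative drift
(Szczotka, Woyczy\'nski (2003, 2004); for Gaussian input see D\k{e}bicki,
Kosi\'nski, Mandjes (2012)). We assume no limit theorem for the arrivals.

The closest results concern partial sums. Thouvenot, Weiss (2012) showed
that every law is a limit of normalized sums of some ergodic sequence.
Aaronson, Weiss (2018) obtained every law on $(0,\infty)$ from positive
summands, and noted that a compactly supported limit restricts the
normalization. These results describe $S_n$ for one $n$ at a time, so they
do not determine the law of $Q(\eps)$.

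Since $S_n/n\to0$ a.s., the supremum defining $Q(\eps)$ is attained. Let
$A(\eps)$ be the least $n$ attaining it. This is the time since the queue
was last empty. The same quantity at time $t$ is denoted by $A_t(\eps)$.

\begin{lemma}\label{lem}
Almost surely $Q$ is a convex nonincreasing function of $\eps$, with right
derivative $-A(\eps)$, and
\begin{equation}\label{busy}
Q(\eps)-Q_{-n}(\eps)=S_n-n\eps\qquad(0\le n\le A(\eps)).
\end{equation}
Moreover,
\begin{equation}\label{age}
\PROB\{A(\eps)=n\}\le\frac1{n+1}\qquad(n\ge0).
\end{equation}
\end{lemma}

\proof
Locally $Q$ is a maximum of finitely many affine functions, which gives the
first claim. We have
\[
Q_{-n}(\eps)=\sup_{m\ge n}(S_m-m\eps)-(S_n-n\eps).
\]
For $n\le A(\eps)$ this gives (\ref{busy}), and also
$A_{-n}(\eps)=A(\eps)-n$. By stationarity $\PROB\{A(\eps)=n\}$ is therefore
nonincreasing in $n$, and (\ref{age}) follows.

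\subsection{Slowly varying normalization}

Let $\Omega$ be the group of dyadic integers
$\omega=\sum_{i\ge0}\omega_i2^i$, where the digits are independent fair
bits. The map $\omega\mapsto\omega+1$ is the dyadic odometer. It is
ergodic, and isomorphic to the transformation used by Gy\"orfi and Morvai.
The idea of placing rare tall spikes on an odometer also appears in
Aaronson, Weiss (2018).

\begin{theorem}\label{thm1}
For every slowly varying normalization $a$ and every probability law $\nu$
on $[0,\infty)$ there is a set $C\subset\Omega$ of probability $1/2$ such
that the binary arrivals $Y_t=1_C(\omega+t)$ have heavy traffic limit $\nu$
under $a$.
\end{theorem}

\proof
\step1
Let $h\ge0$ be an integrable, integer valued function on $\Omega$ which
vanishes at odd $\omega$. Put
\[
M(\eps)=\sup_{n\ge0}\,(h(\omega-n)-n\eps).
\]
We find a set $C$ of probability $1/2$ for which $Q(\eps)-M(\eps)$ is a.s.\
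bounded on $0<\eps\le1/2$.

Define
\[
D(\omega)=\sup\{h(\omega-k)-|k|/2:\ k\in\mathbb Z,\ \omega-k\mbox{ even}\}.
\]
It is finite a.s., since $h(\omega-k)=o(|k|)$. The integer $2D(\omega)$ has
the parity of $\omega$, and $|D(\omega+1)-D(\omega)|\le1/2$. Hence
\[
Y_t=\tfrac12+D(\omega+t-1)-D(\omega+t)
\]
takes only the values $0$ and $1$, and this defines $C$. The sum
$\sum_{i=0}^{n-1}(Y_{-i}-1/2)$ equals $D(\omega-n)-D(\omega)$, which is
bounded in probability. Thus $\rho=1/2$ and
\[
Q(\eps)+D(\omega)=\sup_{n\ge0}\,(D(\omega-n)-n\eps).
\]
The right side is at least $M(\eps)-1/2$, because $D\ge h-1/2$. It is the
supremum of $h(\omega-k)-|k-n|/2-n\eps$ over $n\ge0$ and even $\omega-k$.
Such a term is at most $M(\eps)$ if $k\ge0$, and at most $D(\omega)$ if
$k<0$. Consequently $|Q(\eps)-M(\eps)|\le|D(\omega)|+1/2$.

\step2
We choose the spacing of the spikes. Put
\[
\eps_j=\sup\{\eps\in(0,1]:a(\eps)\ge j\},
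\]
so that $\eps_j\downarrow0$. Write $y=a(\eps)$. For fixed $0<\eta<1$ let
$j_-=\lfloor(1-\eta)y\rfloor$ and $j_+=\lceil(1+\eta)y\rceil$. Since
$a(c\eps)/a(\eps)\to1$ for each $c>0$,
\begin{equation}\label{rapid}
\eps_{j_-}/\eps\to\infty,\qquad\eps_{j_+}/\eps\to0\qquad(\eps\downarrow0).
\end{equation}
For large $j$ we have $a(2\eps_j)<j$, and so $a(2^{-8}\eps_j)<2j$. Hence
there is $j_0\ge16$ such that
\begin{equation}\label{double}
\eps_{2j}\le2^{-8}\eps_j\qquad(j\ge j_0).
\end{equation}
Iterating from $j_+\le2y$ gives, for small $\eps$,
\begin{equation}\label{far}
\eps_j\le(4y/j)^8\eps\le4^8j^{-4}\eps\qquad(j>y^2).
\end{equation}
Let $L_j$ be the least power of $2$ with $L_j\ge j/\eps_j$, and let
$R_j=\omega\bmod L_j$. Then $R_j$ is nondecreasing in $j$, and
\begin{equation}\label{res}
R_j\le2j/\eps_j,\qquad\PROB\{R_j<x\}\le2x\eps_j/j\quad(x\ge1).
\end{equation}

\step3
We choose the heights of the spikes. Put
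$m(y)=\lfloor\log_2\log_2y\rfloor$ and $y_m=2^{2^{m+1}}$. Take positive
integers $N_1<N_2<\cdots$ with
\begin{equation}\label{digits}
2^{N_{m-1}}\ge m\,y_m^3/\eps_{y_m}\qquad(m\ge2).
\end{equation}
Let $g:\mathbb R\to[0,\infty)$ be a nondecreasing function carrying the
standard normal law to $\nu$. Define
\[
G_m=\frac1{\sqrt m}\sum_{i=m}^{2m-1}(2\omega_{N_i}-1),\qquad
\zeta_m=\min\{m,g(G_m)\}.
\]
The variables $G_m$ are asymptotically standard normal,
$G_{m+1}-G_m\to0$ in mean square, and $g$ is continuous a.e. Therefore
$\zeta_m$ converges to $\nu$ in distribution, and $\zeta_{m+1}-\zeta_m\to0$
in probability.

For $j\ge j_0$ put $\xi_j=\zeta_{m(j)}$, so that $\xi_j\le\sqrt j$. With
$\sup\emptyset=0$, let
\[
h(\omega)=\left\lfloor\,\sup\{j\xi_j(\omega):j\ge j_0,\ R_j(\omega)=0\}
\right\rfloor .
\]
This function vanishes at odd $\omega$, and
$\EXP h\le\sum_j\sqrt j\,\eps_j<\infty$ by (\ref{double}). So Step 1
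applies.

\step4
Write $m=m(y)$. We show that $M(\eps)/y-\zeta_m\to0$ in probability.

Up to an error of at most $1$, $M(\eps)$ equals $\sup_jM_j^+$, where
\[
M_j=\sup\{j\xi_j(\omega-n)-n\eps:\ n=R_j,\,R_j+L_j,\,R_j+2L_j,\dots\}.
\]
For $j<\sqrt y$ we have $M_j\le y^{3/4}$. By (\ref{far}) and (\ref{res}),
\[
\sum_{j>y^2}\PROB\{M_j>0\}\le\sum_{j>y^2}\PROB\{R_j<j^{3/2}/\eps\}
\le2\cdot4^8\sum_{j>y^2}j^{-7/2}\to0 .
\]

It remains to treat $\sqrt y\le j\le y^2$. Here $\xi_j$ is one of
$\zeta_{m-1},\zeta_m,\zeta_{m+1}$, and only $n\le y^3/\eps$ can give a
positive term. Since $y<y_m$, we have $\eps\ge\eps_{y_m}$. By
(\ref{digits}), with probability at least $1-2/m$ the subtraction of any
such $n$ leaves all digits from place $N_{m-1}$ onwards unchanged. On this
event
\[
M_j^+=(j\xi_j(\omega)-\eps R_j)^+\qquad(\sqrt y\le j\le y^2).
\]

Let $K\ge1$. Splitting the indices $j\ge j_+$ into dyadic blocks and using
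(\ref{rapid}), (\ref{double}) and (\ref{res}), we get
\[
\PROB\{\eps R_j<Kj\mbox{ for some }j\ge j_+\}
\le\sum_{i\ge0}\PROB\{\eps R_{2^ij_+}<2^{i+1}Kj_+\}
\le\frac{8K\eps_{j_+}}{\eps}\to0 .
\]
As $\{\zeta_m\}$ is tight, these indices contribute nothing, with
probability tending to one. The indices $j<j_+$ contribute at most
$y((1+\eta)\zeta_m+o_P(1))$. The index $j_-$ contributes at least
$y((1-\eta)\zeta_m+o_P(1))$, because $\eps R_{j_-}=o(y)$ by (\ref{rapid})
and (\ref{res}). Since $\eta$ was arbitrary, this proves
Theorem~\ref{thm1}.

\subsection{Other normalizations}

Stationarity is known to regularize some related laws. O'Brien, Vervaat
(1983) studied the atoms of the marginals of self-similar processes with
stationary increments. Samorodnitsky, Shen (2013) bounded the density of
the location of the maximum of a stationary process, and (\ref{age}) is an
elementary relative of their bound. We use convexity in $\eps$ to pass from
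the location of the maximum to its value.

\begin{theorem}\label{thm2}
If $\nu$ is a heavy traffic limit under a normalization which is not slowly
varying, then $\nu$ is absolutely continuous on $(0,\infty)$.
\end{theorem}

\proof
We may assume that $\nu((0,\infty))>0$. Put $\phi(x)=x/(1+x)$ and
$\Phi(c)=\int\phi(cx)\,\nu(dx)$. Then $\Phi$ has a positive continuous
derivative on $(0,\infty)$.

\step1
We select a sequence of intervals of service rates.

For every $c>0$ we have $\EXP\phi(cQ(\eps)/a(\eps))\to\Phi(c)$. So for small
$\eps$ the equation $\EXP\phi(Q(\eps)/\tilde a(\eps))=\Phi(1)$ has a unique
solution, and $\tilde a/a\to1$. The function $\tilde a$ is continuous and
nonincreasing. Thus we may assume that $a$ is continuous.

Take $\lambda>1$ with $\limsup a(\eps/2)/a(\eps)>\lambda^2$. For large $k$
choose $e_k$ with $a(e_k)=\lambda^k$, and put $d_k=e_k-e_{k+1}$. If
$d_{k+1}/d_k\to0$, then $e_{k+1}/e_k\to0$, and hence
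$a(\eps/2)\le\lambda^2a(\eps)$ for all small $\eps$. This is excluded.
So there is $c>0$ such that $d_{k+1}\ge cd_k$ along a subsequence.

\step2
We pass to a limit on these intervals. Along the subsequence put
\[
q_k(v)=\lambda^{-k}Q(e_{k+1}+vd_k)\qquad(-c\le v\le1).
\]
These functions are nonnegative, convex and nonincreasing. The variables
$q_k(-c)\le\lambda^{-k}Q(e_{k+2})$ are tight, and on $[0,1]$ the Lipschitz
constant of $q_k$ is at most $q_k(-c)/c$. Along a further subsequence $q_k$
converges in distribution in $C[0,1]$ to a convex Lipschitz function $q$.
By Helly's theorem we may also assume that
$\lambda^{-k}a(e_{k+1}+vd_k)\to b(v)$ for all $v\in[0,1]$. Then
$b(0)=\lambda$, $b(1)=1$, and $q(v)/b(v)$ has law $\nu$ for every $v$.

By Tonelli's theorem,
\[
\Phi(b(v))=\EXP\phi(q(v))
=\EXP\phi(q(0))-\int_0^v\EXP\{\phi'(q(u))|q'(u)|\}\,du .
\]
Hence $b$ is absolutely continuous. As it is not constant, the set
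$G=\{v:b'(v)<0\}$ has Lebesgue measure $|G|>0$.

\step3
We show that for a.e.\ $v$ the law of $-q'(v)$ is absolutely continuous on
$(0,\infty)$.

For a.e.\ $v$ the function $q$ is a.s.\ differentiable at $v$. One-sided
derivatives of convergent convex functions converge at every interior point
where the limit is differentiable. So for such $v$ the variables
$d_k\lambda^{-k}A(e_{k+1}+vd_k)$ converge to $-q'(v)$ in distribution.
Since $d_k\lambda^{-k}\to0$, inequality (\ref{age}) gives
\[
\PROB\{x<-q'(v)<x'\}\le\log(x'/x)\qquad(0<x<x').
\]

\step4
Let $N\subset(0,\infty)$ be a Borel set of Lebesgue measure zero. The
derivative of an absolutely continuous function vanishes a.e.\ on the
inverse image of a null set. Apply this to $q/b$. For a.e.\ $v$ with
$q(v)/b(v)\in N$ we obtain $-q'(v)=|b'(v)|\,q(v)/b(v)$. Therefore
\[
|G|\,\nu(N)=\int_G\PROB\{q(v)/b(v)\in N\}\,dv
\le\int_G\PROB\{-q'(v)\in|b'(v)|N\}\,dv=0
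\]
by Step 3. This proves Theorem~\ref{thm2}.

\begin{corollary}
Let $\nu$ be a probability law on $[0,\infty)$ which is not absolutely
continuous on $(0,\infty)$, for example the point mass at $1$. Then $\nu$
is the heavy traffic limit of some stationary and ergodic arrival sequence
under the normalization $a$ if and only if $a$ is slowly varying.
\end{corollary}

\proof
Combine Theorems~\ref{thm1} and~\ref{thm2}.

\section{Limit density}

In the classical examples $a(\eps)$ grows like a power $\eps^{-\gamma}$.
In this range the conclusion of Theorem~\ref{thm2} can be made
quantitative. By (\ref{busy}), the queue lengths within a busy period form
a projection of the graph of the partial sums in the direction of slope
$\eps$. We count pairs of points with nearby projections and average over
the direction. This idea is taken from the proof of Marstrand's projection
theorem by Kaufman (1968).

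\begin{theorem}\label{thm3}
Let $\nu$ be a heavy traffic limit under $a$, and let
\[
\gamma=\limsup_{\eps\downarrow0}\frac{\log a(\eps)}{\log(1/\eps)}
\in(0,\infty].
\]
Assume that $a$ is asymptotically equal to a convex function, or that $\nu$
has finite mean. Then $\nu$ has a density $f$ on $(0,\infty)$, and
\[
\int_0^\infty xf(x)^2\,dx\le55\left(1+\frac1\gamma\right).
\]
\end{theorem}

\proof
Put $\kappa=1+1/\gamma$ and $X(\eps)=Q(\eps)/a(\eps)$. Since $\gamma>0$,
the function $a$ is not slowly varying, and $f$ exists by
Theorem~\ref{thm2}. We may assume that $\nu((0,\infty))>0$.

\step1
We show that if $\nu$ has finite mean, then $a$ is asymptotically equal to
its greatest convex minorant.

Otherwise there are $c<1$ and convex combinations
$\eps_n=t_nu_n+(1-t_n)v_n\to0$, with $u_n\le\eps_n\le v_n$, such that
\[
\alpha_n=t_n\frac{a(u_n)}{a(\eps_n)},\qquad
\beta_n=(1-t_n)\frac{a(v_n)}{a(\eps_n)}
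\]
satisfy $\alpha_n+\beta_n\le c$. By convexity of $Q$,
\[
X(\eps_n)\le\alpha_nX(u_n)+\beta_nX(v_n).
\]
Along a subsequence either $v_n\to0$, or $v_n$ stays away from $0$ and the
last term tends to $0$. In both cases a joint subsequential limit gives
$X_0\le\alpha X_1+\beta X_2$, where $\alpha+\beta\le c$ and each $X_i$ has
law $\nu$. This is impossible when the mean is finite and positive.

So under either assumption we may take $a$ to be convex.

\step2
We define an average over service rates. Let $-p$ be the right derivative
of $a$. Then $p$ is nonincreasing and $p(\eps)\to\infty$ as
$\eps\downarrow0$. Fix $\eps_0<1$ with $a,p\ge1$ on $(0,\eps_0]$.

Let $0<\gamma'<\gamma$ and $\eta>0$. There are arbitrarily small $u$ with
$a(u)\ge u^{-\gamma'}$, and for these
\[
\int_{u/2}^up\,a^{-1-\eta}\,d\eps\le\frac{a(u)^{-\eta}}{\eta}
<\int_{u/2}^u\frac{d\eps}\eps .
\]
Thus some $\theta\in[u/2,u]$ satisfies
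$p(\theta)\le a(\theta)^{1+\eta}/\theta\le2a(\theta)^{1+\eta+1/\gamma'}$.
Letting $\eta\to0$ and $\gamma'\to\gamma$, we obtain a sequence
$\theta\to0$ along which
\begin{equation}\label{scales}
\limsup\frac{\log p(\theta)}{B}\le\kappa,\qquad\mbox{where }
B=\log\frac{a(\theta)}{a(\eps_0)} .
\end{equation}
Limits in $\theta$ are taken along this sequence. Put
\[
\langle F\rangle=\frac1B\int_\theta^{\eps_0}
F(\eps)\frac{p(\eps)}{a(\eps)}\,d\eps .
\]
This is an average with respect to a probability measure. If $F$ is bounded
and has a limit at $0$, then $\langle F\rangle$ tends to that limit.

Fix $\delta>0$, and put $x_j=(1+\delta)^j$ and $I_j=[x_j,x_{j+1})$. Let $j$
run over a finite interval of integers, with $\bigcup_jI_j=[\alpha,\beta)$.
When $X(\eps)>0$, call $\eps$ {\em slow} if $A<Xp/2$, {\em fast} if
$A>2Xp$, and {\em critical} otherwise. Here and below the argument $\eps$
is often omitted. Define
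\begin{align*}
r_j(\eps)&=\PROB\{X\in I_j,\ \eps\mbox{ is slow or fast}\},\\
m_j(\eps)&=\PROB\{X\in I_j,\ \eps\mbox{ is critical}\}.
\end{align*}

\step3
We show that
\begin{equation}\label{noncrit}
\limsup\,\langle r_j\rangle\le4.5\,\kappa\delta .
\end{equation}

Split $[\theta,\eps_0]$ into the intervals $J_k$ on which
$2^k\le p<2^{k+1}$. There are at most $1+\log_2p(\theta)$ of them. Fix a
realization of the arrivals. Suppose that $\eps\in J_k$ is slow and
$X(\eps)=x$. For $u\ge\eps$ in $J_k$,
\[
A(u)\le A(\eps)<xp(\eps)/2<xp(u).
\]
So $Q-xa$ is strictly increasing there, and $X$ does not return to $x$.
If $\eps$ is fast, then in the same way $A(u)>xp(u)$ for $u\le\eps$ in
$J_k$. It follows that $X$ is one-to-one on the slow part of $J_k$, and
also on the fast part.

The function $X$ is Lipschitz on $[\theta,\eps_0]$, with $X'=(Xp-A)/a$ a.e.
Hence $p/a\le2|X'|/X$ a.e.\ on the slow part, and $p/a\le|X'|/X$ a.e.\ on
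the fast part. Changing variables on each part,
\[
\int_{J_k}1\{X\in I_j,\ \eps\mbox{ is slow or fast}\}\,\frac pa\,d\eps
\le3\int_{I_j}\frac{dx}x\le3\delta .
\]
Sum over $k$ and take expectations. Since $3/\log2<4.5$, inequality
(\ref{noncrit}) follows from (\ref{scales}).

\step4
For $n\ge1$ define the random set
\[
D_n=\{\eps>0:\ Q(\eps)>0,\ |S_n-n\eps|\le\delta Q(\eps),\
2\delta A(\eps)\le n\}.
\]
We show that
\begin{equation}\label{pair}
\int_{D_n}\frac{d\eps}{Q(\eps)}\le\frac{3\delta}n .
\end{equation}

Put $\sigma=S_n/n$. If $u\in D_n$ and $u>\sigma$, the integral over
$D_n\cap(\sigma,u]$ is at most $(u-\sigma)/Q(u)\le\delta/n$. So the part of
$D_n$ to the right of $\sigma$ contributes at most $\delta/n$.

If $\eps\in D_n$ and $\eps<\sigma$, convexity gives
\[
Q(\sigma)\ge Q(\eps)-(\sigma-\eps)A(\eps)
\ge Q(\eps)\left(1-\frac{\delta A(\eps)}n\right)\ge\frac{Q(\eps)}2 .
\]
Hence $\sigma-\eps\le2\delta Q(\sigma)/n$, while
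$Q(\eps)\ge Q(\sigma)>0$. So the part to the left of $\sigma$ contributes at
most $2\delta/n$.

\step5
We show that
\begin{equation}\label{crit}
\limsup\Big\langle\sum_jm_j^2\Big\rangle\le28(1+\delta)\kappa\delta .
\end{equation}

Fix $\eps\in[\theta,\eps_0]$ and $j$. Let $E_0$ be the event defining
$m_j(\eps)$, and let $E_t$ be the same event at time $t$. Put
$\ell=\lceil x_jp/2\rceil$. By stationarity,
\[
m_j^2\le\EXP\Big(\frac1\ell\sum_{t=1}^\ell1_{E_t}\Big)^2
\le\frac2\ell\sum_{n=0}^{\ell-1}\PROB\{E_0\cap E_{-n}\}.
\]
On $E_0$ we have $2/\ell\le4(1+\delta)/(Xp)$, and every $n$ in the sum
satisfies $n<Xp/2\le A$. So on $E_0\cap E_{-n}$, by (\ref{busy}),
\[
|S_n-n\eps|=|Q-Q_{-n}|\le\delta x_ja\le\delta Q .
\]
At most $4\delta Xp+1$ indices satisfy $n\le4\delta Xp$. For the others
$n>2\delta A$, since $\eps$ is critical, and so $\eps\in D_n$. The events
$E_0$ for different $j$ are disjoint. Summing over $j$ therefore gives
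\[
\sum_jm_j^2\le4(1+\delta)\left(4\delta+\frac1{\alpha p}
+\EXP\sum_{1\le n\le\beta p(\theta)}\frac{1\{\eps\in D_n\}}{Xp}\right).
\]

Now average over $\eps$. We have $\langle1/p\rangle\to0$ and
$(p/a)/(Xp)=1/Q$. By (\ref{pair}), for small $\theta$ the average of the
last term in the bracket is at most $3\delta(1+\log(\beta p(\theta)))/B$.
By (\ref{scales}), the left side of (\ref{crit}) is at most
$4(1+\delta)(4+3\kappa)\delta$. This suffices, since $\kappa\ge1$.

\step6
The law $\nu$ has no atom in $(0,\infty)$, so
$\langle m_j\rangle+\langle r_j\rangle\to\nu(I_j)$. Moreover
\[
\sum_j\langle m_j\rangle^2\le\Big\langle\sum_jm_j^2\Big\rangle,\qquad
\sum_j\langle r_j\rangle^2\le\max_j\,\langle r_j\rangle .
\]
By (\ref{noncrit}), (\ref{crit}) and the triangle inequality,
\[
\sum_j\nu(I_j)^2\le
\left(\sqrt{28(1+\delta)}+\sqrt{4.5}\right)^2\kappa\delta .
\]
The bound does not depend on the range of $j$, so it holds for the sum over
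all integers.

Divided by $\log(1+\delta)$, that sum is the squared $L^2$ norm of the
histogram of $z\mapsto e^zf(e^z)$ with cells of width $\log(1+\delta)$. As
$\delta\to0$ the histograms converge a.e.\ to this function. By Fatou's
lemma,
\[
\int_0^\infty xf(x)^2\,dx=\int_{-\infty}^\infty(e^zf(e^z))^2\,dz
\le(\sqrt{28}+\sqrt{4.5})^2\kappa<55\kappa .
\]
This proves Theorem~\ref{thm3}.

\medskip\noindent
{\bf Remark 1.} Under the classical normalization $1/\eps$, every heavy
traffic limit satisfies $\int xf(x)^2dx\le110$, whatever the dependence of
the arrivals. The exponential law gives $1/4$.

\medskip\noindent
{\bf Remark 2.} Theorems~\ref{thm2} and~\ref{thm3} do not use the sign of
$Y_i$. They therefore hold for the waiting time in a critically loaded
ergodic G/G/1 queue, when $\eps$ is added to each interarrival time.

\medskip
The next proposition shows that the exponent $2$ is best possible for each
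finite $\gamma$. The example is a sum of Poisson pulses of all sizes, in
the spirit of Cioczek-Georges, Mandelbrot (1995), thinned so that some
pulses are left almost undisturbed.

\begin{proposition}\label{pro1}
Let $0<\gamma<\infty$ and $\beta>1$. There is a stationary, ergodic, binary
arrival sequence of mean $1/2$ which has a heavy traffic limit $\nu$ under
$\eps^{-\gamma}$, such that for some $x_0,c>0$ and all small $\delta$
\begin{equation}\label{sharp}
\nu([x_0-\delta,x_0+\delta])\ge c\,\delta^{1/2}(\log(1/\delta))^{-\beta}.
\end{equation}
In particular, for every $\eta>0$ the power $f^{2+\eta}$ of its density is
not integrable near $x_0$.
\end{proposition}

\proof
Put $H=\gamma/(1+\gamma)$. The letters $c$ and $K$ denote positive
constants depending only on $\gamma$ and $\beta$.

\step1
We construct a self-similar input. Take two independent Poisson processes
of intervals $[t,t+L]$, each with intensity $dt\,dL/L^2$. Call the intervals
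of the first {\em pulses} and those of the second {\em erasers}. Each eraser
carries an independent mark $R\ge4$, with
\[
\PROB\{R\ge r\}=(\log4/\log r)^\beta\qquad(r\ge4).
\]
Note that $\EXP\log R<\infty$. A pulse of length $\ell$ is {\em kept} if
\begin{itemize}
\item[(i)] it meets no other pulse with length in $[\ell/2,2\ell]$, and
\item[(ii)] it meets no eraser whose length $L$ and mark $R$ satisfy
$L\in[\ell,\ell R^2]\setminus[\ell R/2,\ell R]$.
\end{itemize}
The law of the family of kept pulses is invariant under translations and
dilations.

Let $\psi(v)=\min\{4v,v^H,4(1-v)\}$ on $[0,1]$, and $\psi=0$ elsewhere. This
function is concave on $[0,1]$, has Lipschitz constant $4$, and equals $v^H$
on $[1/4,3/4]$. For $I=[t,t+\ell]$ put
$\psi_I(u)=\ell^H\psi((u-t)/\ell)$. Let $F_k$ be the sum of $\psi_I$ over
the kept pulses with length in $[2^k,2^{k+1})$. These pulses are disjoint
by (i), so
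\begin{equation}\label{levels}
0\le F_k\le2^{(k+1)H},\qquad{\rm Lip}(F_k)\le4\cdot2^{k(H-1)} .
\end{equation}
The same bounds hold for the sum over any subfamily of them. Hence
\[
W(u)=\sum_{k\in\mathbb Z}(F_k(u)-F_k(0))
\]
converges, and $|W(u)-W(v)|\le K|u-v|^H$. For each $\lambda>0$ the process
$W(\lambda\,\cdot)$ has the law of $\lambda^HW$. Taking
$\lambda=\eps^{-1-\gamma}$, we see that
\begin{equation}\label{ss}
\eps^\gamma\sup_{u\ge0}(-W(-u)-\eps u)\quad\mbox{has the law of}\quad
X=\sup_{u\ge0}(-W(-u)-u).
\end{equation}
Let $\nu$ be this law.

\step2
We obtain $\nu$ from binary arrivals. Let $W_1$ be the part of the series
for $W$ with $k\ge k_0$, where $k_0$ is so large that (\ref{levels}) gives
${\rm Lip}(W_1)\le1/2$. Then $|W-W_1|\le K$, and
\[
Z_t=\tfrac12+W_1(t)-W_1(t-1)\in[0,1]
\]
is a stationary function of the two Poisson processes. Their unit shift is
mixing, hence ergodic.

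Extend this shift by a coordinate $U_t\in[0,1)$ with
$U_t=U_{t-1}+Z_t\bmod1$. An independent uniform $U_0$ makes the extension
stationary. Since the base is ergodic, almost every ergodic component of
the extension projects onto the law of the base. Choose such a component,
and put
\[
Y_t=U_{t-1}+Z_t-U_t\in\{0,1\}.
\]
Then $\sum_{i=0}^{n-1}(Y_{-i}-1/2)$ differs from $-W_1(-n)$ by at most $1$.
So $\rho=1/2$, and for $\eps\le1$ the queue length $Q(\eps)$ differs from
the first supremum in (\ref{ss}) by at most $K$. Thus
$\eps^\gamma Q(\eps)$ converges to $\nu$ in distribution.

\step3
The function $t^H-t$ has its maximum $x_0>0$ at $t_0=H^{1/(1-H)}<1$. For
small $\delta$ put $r=\delta^{-1/(H(1-H))}$. Let $E$ be the event that there
is a kept pulse $I=[-t,-t+\ell]$ with
\[
|t-t_0|\le\sqrt\delta,\qquad2t_0\le\ell\le3t_0,
\]
which lies inside an eraser with $R\ge r$ and $L\in[\ell R/2,\ell R]$. We
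show that $|X-x_0|\le K\delta$ on $E$.

Let another kept pulse, of length $\ell'$, meet $I$. Then it meets this
eraser. The case $L\in[\ell'R/2,\ell'R]$ would give
$\ell'\in[\ell/2,2\ell]$, which (i) excludes. So by (ii) either
$\ell'<L/R^2\le\ell/r$, or $\ell'>L\ge\ell r/2$.

By (\ref{levels}), the kept pulses shorter than $\ell/r$ add up to at most
$Kr^{-H}\le K\delta$. Those longer than $\ell r/2$ contribute to $W$ a
function with Lipschitz constant at most $Kr^{H-1}\le K\delta$. The sum $V$
of the remaining kept pulses, other than $I$, is nonnegative and vanishes
on $I$.

By the H\"older bound on $W$, the supremum defining $X$ may be restricted
to $u\le u_0$, with a constant $u_0\ge1$. For these $u$, since
$t/\ell\in[1/4,3/4]$,
\[
-W(-u)-u=t^H-\psi_I(-u)-V(-u)-u+O(\delta).
\]
For $0\le u\le t$, concavity and $t<1$ give
$\psi_I(-u)\ge(t-u)t^{H-1}\ge t-u$. Hence $\psi_I(-u)+V(-u)+u\ge t$ for all
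$u\ge0$, with equality at $u=t$. Therefore
\[
X=t^H-t+O(\delta)=x_0+O(\delta).
\]

\step4
We estimate $\PROB\{E\}$. Fix a pulse $I$ of length $\ell$. The pulses
forbidden by (i) have total intensity
\[
\int_{\ell/2}^{2\ell}\frac{L+\ell}{L^2}\,dL=\log4+\frac32 .
\]
In the same way, the erasers forbidden by (ii) have total intensity at most
$2\EXP\log R+1$. So $I$ is kept with probability at least $c$.

The erasers required in $E$ form a set disjoint from the forbidden ones, so
their presence is independent of whether $I$ is kept. Their total intensity
is
\[
\EXP\left\{1\{R\ge r\}\int_{\ell R/2}^{\ell R}\frac{L-\ell}{L^2}\,dL\right\}
\ge\frac{\log2}2\,\PROB\{R\ge r\}\ge c\,(\log(1/\delta))^{-\beta}.
\]
The pulses with admissible $t$ and $\ell$ have total intensity
$c\sqrt\delta$. They all contain $0$, so by (i) at most one of them is kept.
Thus $\PROB\{E\}$ equals the expected number of pulses with the properties
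required in $E$. The Mecke formula for Poisson processes now gives
\[
\PROB\{E\}\ge c\sqrt\delta\,(\log(1/\delta))^{-\beta}.
\]

Together with Step 3 this yields (\ref{sharp}). If $f^{2+\eta}$ were
integrable near $x_0$, H\"older's inequality would make the left side of
(\ref{sharp}) of order $O(\delta^{(1+\eta)/(2+\eta)})$, a contradiction.
This proves Proposition~\ref{pro1}.

\medskip\noindent
{\bf Remark 3.} By Theorem~\ref{thm3} and Hardy's inequality, for any heavy
traffic limit under $\eps^{-\gamma}$ and any $x_0>0$, the function
$\delta\mapsto\nu([x_0-\delta,x_0+\delta])/\delta$ is square integrable near
$0$. So (\ref{sharp}) is impossible with $\beta\le1/2$. The range
$1/2<\beta\le1$ is not decided here.

\end{document}
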